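\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{{\left|#1\right|}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\np}{\textbf{NP}}
\newcommand{\ptime}{\textbf{P}}
\newcommand{\mean}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{prb}{Problem}
\newenvironment{problem}[1]{\begin{prb}\textup{\textbf{(#1)}}}{\end{prb}}

\begin{document}
\begin{frontmatter}

\title{A Dichotomy Theorem for the Consistency of Itemset Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a finite set $\Gamma$ of rational probability tables on binary variables, and consider antimonotonic families of itemsets whose frequencies are assembled from these tables. We determine the complexity of checking consistency for every $\Gamma$. If $\Gamma$ is an \emph{affine mixture}, which is a decidable condition, then Gaussian elimination modulo 2 decides consistency and answers all conjunctive queries according to one consistent distribution. For every other $\Gamma$ consistency is \np-complete. In that case there is also a value $s$ such that, unless $\ptime=\np$, no polynomial-time estimate of the joint frequency of two items of frequency $s$ has a smaller worst-case error than the midpoint of the trivial bounds, even when the input determines the answer. We also classify maximal frequency queries in the case where all items have the same frequency.
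\end{abstract}
\end{frontmatter}

\section{Introduction}
Take some events, each of probability $1/2$, and a graph on them. We are told that $P(a\land b)=0.3$ for every edge $ab$. Could this be true? It always could: with probability $0.2$ let one fair coin decide all the events, and otherwise toss a separate coin for each. If the edges carry the value $0.2$ instead, the answer depends on the graph and the question is \np-complete. It is also \np-complete if each edge carries one of the values $0.3$ and $0.4$, although either value alone is harmless.

A third kind of behaviour appears when we are told that certain triples of events are uniformly distributed over the outcomes of even parity, and others over the outcomes of odd parity. The answer again depends on the input, but now linear algebra finds it.

In each example we fixed a few local probability tables and let the input place them on the events. In the language of data mining, the input is an antimonotonic family of itemsets together with their frequencies. Tatti~\cite{tatti} proved that checking consistency and answering queries are intractable for such families, and asked under which conditions the problems become tractable. We settle the consistency question for all restrictions on the tables, as Schaefer's theorem~\cite{schaefer} does for the satisfiability of Boolean constraints.

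We show that the two mechanisms above, a hidden common cause and equations modulo 2, are the only sources of tractability unless $\ptime=\np$. A finite set of rational tables that is generated by them is called an \emph{affine mixture}. For affine mixtures one algorithm decides consistency and gives consistent answers to all queries (Theorem~\ref{thr:easy}). For every other finite set, consistency is \np-complete, and it remains hard if a small constant error in the frequencies is tolerated (Theorem~\ref{thr:hard}). There is thus no counterpart of the 2SAT and Horn cases of Schaefer's theorem.

The same boundary governs the estimation of queries. The hardness results in~\cite{tatti} concern two particular estimates, the maximal frequency and the Maximum Entropy frequency. Outside affine mixtures we prove hardness for every estimate that improves on the trivial error, already for a query of two items of a suitable frequency whose answer is determined by the input (Theorem~\ref{thr:query}).

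The main step is to show that a set of tables that cannot encode graph colouring is an affine mixture. This is done in Section~\ref{sec:rigid}. Earlier work, and the origins of the tools we use, are discussed in Section~\ref{sec:related}.

\section{Preliminaries}
An \emph{item} is a $0$--$1$ variable, and a \emph{row} assigns values to all items. The \emph{frequency} $p(B=1)$ of an itemset $B$ under a distribution $p$ on rows is the probability that all items of $B$ are $1$. A family of itemsets is \emph{antimonotonic} if it is closed under taking subsets.

A \emph{table} of arity $r\geq1$ is a distribution on $\set{0,1}^r$ with rational entries. By inclusion-exclusion, the frequencies of all subsets of an itemset carry the same information as its table~\cite{tatti}. We can therefore present an antimonotonic family and its frequencies as a list of tables.

A \emph{language} $\Gamma$ is a finite set of tables. A \emph{$\Gamma$-instance} is a list of \emph{constraints} $(C,\mu)$, where $\mu\in\Gamma$ and $C$ is a tuple of distinct items whose length is the arity of $\mu$. Every item occurs in some constraint. A \emph{solution} is a distribution on rows under which each $C$ has the distribution $\mu$. The instance is \emph{consistent} if it has a solution. It is \emph{$\delta$-consistent} if some distribution gives every subset of every $C$ a frequency within $\delta$ of the prescribed one.

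\begin{problem}{Consistent($\Gamma$)}
Given a $\Gamma$-instance, decide whether it is consistent.
\end{problem}
\begin{problem}{AnyQuery($\Gamma$)}
Given a consistent $\Gamma$-instance and an itemset $B$, return a number that is the frequency of $B$ in some solution.
\end{problem}
\begin{problem}{MaxQuery($\Gamma$)}
Given a consistent $\Gamma$-instance and an itemset $B$, return the largest frequency of $B$ in a solution.
\end{problem}

Let $S$ be the set of frequencies of single coordinates in the tables of $\Gamma$, and let $S^\circ=S\setminus\set{0,1}$. We write $\oplus$ for addition modulo 2, and $H(\mu)$ for the affine hull of the support $\supp\mu$ over $\mathrm{GF}(2)$. The projection of a set $R$ of vectors onto a set $W$ of coordinates is $R_W$. Two coordinates $i$ and $j$ of $\mu$ are \emph{twins} if $z_i\oplus z_j$ is constant on $\supp\mu$. They are \emph{opposite} twins if the constant is $1$.

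\section{Affine Mixtures Are Tractable}
Let $\beta=(\beta_s)_{s\in S}\in[0,1]^S$. To a coordinate $i$ that has frequency $s$ in a table $\mu\in\Gamma$ we assign the number $b_i=\beta_s$. The coordinate is \emph{fixed} if $b_i\in\set{0,1}$, \emph{fair} if $b_i=1/2$, and \emph{biased} otherwise. We call $\beta$ \emph{admissible} if $b_i+b_j=1$ for all opposite twins in all tables. For admissible $\beta$ we define a distribution $\mu^\beta$ by the following independent choices.
\begin{itemize}
\item A fixed coordinate $i$ takes the value $b_i$.
\item The set $W$ of fair coordinates takes a uniformly random value in $H(\mu)_W$.
\item In each twin class of biased coordinates, one member $i$ is $1$ with probability $b_i$, and the others follow from the twin relations.
\end{itemize}

\begin{defn}
A language $\Gamma$ is an \emph{affine mixture} if there is a random admissible vector $\beta$, the same for all tables, such that $\mu=\mean\,\mu^\beta$ for every $\mu\in\Gamma$.
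\end{defn}

The mean of a bounded random vector lies in the convex hull of its range. By Carath\'eodory's theorem we may thus assume that $\beta$ takes at most $M+1$ values, where $M$ is the total number of entries in the tables. Since $\mu^\beta$ is piecewise polynomial in $\beta$, the definition becomes a first-order sentence over the reals. By Tarski's theorem~\cite{tarski} it is decidable, and when it holds, the values of $\beta$ and their probabilities can be chosen algebraic.

\begin{exmp}
\label{ex:pair}
Let $\mu$ have two coordinates that are not twins and have the same frequency $s$. Then $H(\mu)=\set{0,1}^2$, and the coordinates are independent under every $\mu^\beta$. An affine mixture containing $\mu$ must satisfy $\mean\beta_s=s$ and $\mean\beta_s^2=\mu(11)$. Hence $\set{\mu}$ is an affine mixture exactly when $\mu(11)\geq s^2$. Two different tables of this kind with the same $s$ never form one.
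\end{exmp}

\begin{exmp}
The reductions in~\cite{tatti} use the table of three independent fair bits $v_1,v_2,v_3$ and their disjunction $c$. Its affine hull is the whole cube. In an affine mixture, the independence of $v_1$ and $v_2$ would force $\beta_{1/2}=1/2$. Then $v_1c$ would have frequency $\frac12\cdot\frac78$ instead of $\frac12$. So this single table is not an affine mixture.
\end{exmp}

An instance passes the \emph{parity test} if
\begin{enumerate}
\item[(i)] all constraints that contain an item give it the same frequency, and
\item[(ii)] the affine space $L$ of rows $x$ with $x_C\in H(\mu)$ for all constraints $(C,\mu)$ satisfies $L_C=H(\mu)$ for every constraint.
\end{enumerate}
Gaussian elimination performs the test in polynomial time.

\begin{thm}
\label{thr:easy}
Let $\Gamma$ be an affine mixture. A $\Gamma$-instance is consistent if and only if it passes the parity test. A consistent instance has a solution under which the frequency of any itemset can be computed in polynomial time, as an element of a number field that depends only on $\Gamma$. Thus \textsc{Consistent}$(\Gamma)$ and \textsc{AnyQuery}$(\Gamma)$ are solvable in polynomial time.
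\end{thm}
\begin{pf}
A consistent instance satisfies (i). The support of a solution lies in $L$ and projects onto $\supp\mu$ for every constraint. Since $L_C$ is affine, (ii) follows.

Conversely, suppose that the test is passed. Draw $\beta$. By (i), each item is fixed, fair or biased regardless of the constraint in which we view it. Give the fixed items their values. Draw a uniformly random row of $L$ and copy its values to the fair items.

Join two biased items if they are twins in some constraint, and choose any $z\in L$. In each connected component pick an item $a$, of frequency $s$ say, and independently set $x_a=1$ with probability $\beta_s$. For the other items $b$ of the component set $x_b=x_a\oplus z_a\oplus z_b$. The twin relations hold because $z$ satisfies them, and each item has the right bias because $\beta$ is admissible. If two items of a constraint $(C,\mu)$ lie in the same component, their sum is constant on $L$. By (ii) it is constant on $H(\mu)$, so they are twins in $\mu$. Hence different twin classes of $\mu$ are independent.

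Also by (ii), the fair items of $C$ are uniform on the corresponding projection of $H(\mu)$. So $C$ has the distribution $\mu^\beta$ given $\beta$, and the distribution $\mu$ overall.

Given $\beta$, the frequency of an itemset $B$ is a product of three factors. The fixed items contribute $0$ or $1$. The fair items contribute the fraction of $L$ on which they are all $1$, which Gaussian elimination computes. The biased items contribute a product over the components. It remains to average over the finitely many values of $\beta$.
\end{pf}

\section{Every Other Language Has a Rigid Frequency}
\label{sec:rigid}
We now study a sequence of instances that contain every possible use of the tables.

An \emph{event} is a finite union of intervals $[u,v)\subseteq[0,1)$ with rational endpoints, and $\abs{A}$ is the length of the event $A$. The \emph{table} of a tuple $(A_1,\ldots,A_r)$ of events is the distribution of the vector $(\ind{u\in A_i})_{i\leq r}$ for a uniform $u\in[0,1)$. The non-empty level sets of this vector are the \emph{atoms} of the tuple.

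The letters $n$ and $N$ always denote factorials. We take them so large that all entries of the tables in $\Gamma$ are multiples of $1/n$ and $2\leq sn\leq n-2$ for all $s\in S^\circ$. The \emph{cells} are the intervals $[(i-1)/n,i/n)$. Any given event is a union of cells for all large $n$.

The instance $I_n$ has an item $x_A$ for each union of cells $A$ with $\abs{A}\in S$. It has the constraint $((x_{A_1},\ldots,x_{A_r}),\mu)$ whenever the table of $(A_1,\ldots,A_r)$ is $\mu\in\Gamma$. If an event is repeated in the tuple, then $\mu$ forces the corresponding coordinates to be equal. We put a new item in place of each repetition and ignore these copies from now on.

By permuting the cells we see that every $x_A$ occurs in a constraint, so it has frequency $\abs{A}$ in every solution. The \emph{standard solution} picks a uniformly random cell $c$ and sets $x_A=\ind{c\subseteq A}$. A solution is \emph{symmetric} if it is invariant under permutations of the cells. Averaging over the permutations makes any solution symmetric.

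\begin{defn}
A frequency $s\in S^\circ$ is \emph{rigid at $n$} if every row in the support of every solution of $I_n$ has the following form for some cell $c$: either $x_A=\ind{c\subseteq A}$ for all $A$ of length $s$, or $s=1/2$ and $x_A=\ind{c\not\subseteq A}$ for all $A$ of length $s$. It is \emph{rigid} if it is rigid at infinitely many $n$.
\end{defn}

\begin{thm}
\label{thr:structure}
A language with no rigid frequency is an affine mixture.
\end{thm}

For the rest of the section we assume that no frequency is rigid. We first find solutions in which all non-trivial pairs of items of a given frequency have the same correlation. These yield the hidden vector $\beta$. We then determine the distribution of each table given $\beta$.

The \emph{correlation} of two items $a,b$ of frequency $s\in S^\circ$ is
\[
\frac{p(ab=1)-s^2}{s(1-s)}.
\]
We use the same term for two events of length $s$. Their correlation lies in $(-1,1)$ unless they are equal or complementary.

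\begin{lem}
\label{lem:drift}
There are numbers $q_s\in[0,1]$ for $s\in S^\circ$, and symmetric solutions $p_n$ of $I_n$ for an infinite sequence of $n$, with the following property. Let $A$ and $A'$ be events of length $s$ and correlation $\rho\in(-1,1)$, where $\rho\neq q_s$. Then for all large $n$ in the sequence, the correlation $\rho_n$ of $x_A$ and $x_{A'}$ under $p_n$ satisfies
\[
(\rho_n-\rho)(q_s-\rho)>0.
\]
\end{lem}
\begin{pf}
For large $n$, each $s\in S^\circ$ has a solution witnessing that it is not rigid at $n$. Let $p_n$ be the average of these solutions, made symmetric. We treat the frequencies one at a time, passing to a subsequence for each.

Fix $s$, put $k=sn$, and view a union of cells of length $s$ as a $k$-set of cells. We use the decomposition of the Johnson scheme~\cite{delsarte,filmus}. Under the uniform measure, the real functions on $k$-sets form an orthogonal sum of spaces $V_d$, $0\leq d\leq\min(k,n-k)$, where $V_d$ is spanned by the functions
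\begin{equation}
\label{eq:basis}
A\mapsto\prod_{i=1}^d\left(\ind{c_i\in A}-\ind{c_i'\in A}\right)
\end{equation}
with $2d$ distinct cells $c_i,c_i'$. The operator that averages a function over all ways of exchanging $j$ cells of $A$ for $j$ cells outside $A$ acts on $V_d$ as a scalar $\lambda_d$.

\emph{The eigenvalues.} Such an exchange produces correlation $\rho$ when
\[
\alpha:=\frac jk=(1-s)(1-\rho),\qquad \alpha':=\frac j{n-k}=s(1-\rho).
\]
Apply the operator to the function in Eq.~\ref{eq:basis} at a set $A$ that contains every $c_i$ and no $c_i'$. Let $u_i$ indicate that $c_i$ is removed and $v_i$ that $c_i'$ is added. Then
\[
\lambda_d=\mean\prod_{i=1}^d(1-u_i-v_i).
\]
Thus $\lambda_0=1$ and $\lambda_1=\rho$. For fixed $d$ and $\rho$ the indicators become independent as $n\to\infty$, so $\lambda_d\to\rho^d$.

The product vanishes unless $u=v$. The vectors $u$ and $v$ are independent, and each is uniform given its number of ones. If both have $t$ ones with $0<t<d$, they agree with probability $1/\binom dt\leq1/d$. Hence
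\begin{equation}
\label{eq:tail}
\abs{\lambda_d}\leq(1-\alpha)^d+(\alpha\alpha')^d+1/d .
\end{equation}
For $\abs{\rho}<1$ we have $0<\alpha,\alpha'\leq1$ and $\alpha+\alpha'<2$. So the bound tends to $0$ as $d\to\infty$, uniformly in $n$.

\emph{The weights.} A row drawn from $p_n$ defines a Boolean function $h(A)=x_A$ on $k$-sets. Let $w_d$ be the expected squared norm of the component of $h-s$ in $V_d$, divided by $s(1-s)$. Each $x_A$ has frequency $s$, so $\sum_dw_d=1$. By symmetry, $\rho_n=\sum_dw_d\lambda_d$.

We claim that $\varepsilon_n:=1-w_1$ is positive. Suppose that $h-s\in V_1$. Then $h$ has mean $s$, and $h(A)=s+\sum_{c\in A}t_c$ for some reals $t_c$. Exchanging one cell shows that any two of the $t_c$ differ by $0$ or $1$. So $h(A)$ is a constant plus $\#(A\cap T)$ for some set $T$ of cells. This function takes $1+\min(k,n-k,\#T,n-\#T)$ values, whereas $h$ takes exactly two. Hence $\#T\in\set{1,n-1}$, and $h$ is $\ind{c\in A}$ or $\ind{c\notin A}$ for some cell $c$. The latter has mean $s$ only if $s=1/2$. By the choice of $p_n$, a row of neither permitted form has positive probability, which proves the claim.

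\emph{The limit.} Pass to a subsequence along which $w_d/\varepsilon_n$ tends to a limit $\gamma_d\geq0$ for every $d\neq1$. Then $\sum_{d\neq1}\gamma_d\leq1$. Put $G(x)=\sum_{d\neq1}\gamma_dx^d$. Using Eq.~\ref{eq:tail} for the tail of the sum, we get
\[
\frac{\rho_n-\rho}{\varepsilon_n}=\sum_{d\neq1}\frac{w_d}{\varepsilon_n}\lambda_d-\rho\longrightarrow G(\rho)-\rho .
\]
Since $G(0)\geq0$ and $G(1)\leq1$, the function $G$ has a least fixed point $q_s$ in $[0,1]$. It remains to show that $G(x)-x$ has the sign of $q_s-x$ on $(-1,1)$.

For $-1<x<0$ we have $G(x)\geq-\abs{x}^3>x$. For $0\leq x<q_s$ we have $G(x)>x$ by the choice of $q_s$. On $[q_s,1]$ the function $G(x)-x$ is convex, zero at the left end, and non-positive at the right end. If it were not negative at some interior point, it would vanish on the whole interval. This is impossible because the power series $G$ has no linear term.
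\end{pf}

The displacements $\rho_n-\rho$ may be very small, and of different orders for different frequencies. The next proof needs only their signs.

\begin{lem}
\label{lem:flat}
Every $I_N$ has a symmetric solution in which $x_A$ and $x_{A'}$ have correlation $q_s$ whenever $\abs{A}=\abs{A'}=s\in S^\circ$ and $A,A'$ are neither equal nor complementary.
\end{lem}
\begin{pf}
Index these pairs by $e$, and let $q=(q_e)$ be the vector of desired correlations. Let $K$ be the set of correlation vectors of the solutions of $I_N$. It is a polytope with rational vertices, and each of its rational points comes from a rational solution. It suffices to show that $q\in K$, because symmetrising a solution with this vector does not change the vector.

Suppose that $q\notin K$. Let $\hat\rho$ be the point of $K$ nearest to $q$, and put $\xi=q-\hat\rho\neq0$. Then $\hat\rho$ maximises $\langle\xi,\cdot\rangle$ over $K$. The maximisers form a face of $K$, and rational points are dense in every face. Choose a rational maximiser $\rho$ so close to $\hat\rho$ that $q_e-\rho_e$ has the sign of $\xi_e$ whenever $\xi_e\neq0$.

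Take a rational solution with correlation vector $\rho$. Represent it as the table of a tuple of events $(A_a)$, indexed by the items $a$ of $I_N$. For large $n$, the substitution $a\mapsto x_{A_a}$ maps constraints of $I_N$ to constraints of $I_n$. So the distribution of $(x_{A_a})$ under $p_n$ is a solution of $I_N$. Let $\rho'\in K$ be its correlation vector.

Consider $e$ with $\xi_e\neq0$. If $\abs{\rho_e}<1$, Lemma~\ref{lem:drift} gives $\xi_e(\rho_e'-\rho_e)>0$ for large $n$. If $\abs{\rho_e}=1$, then $\xi_e\rho_e=-\abs{\xi_e}$ because $0\leq q_e\leq1$, and so $\xi_e(\rho_e'-\rho_e)\geq0$. Since $\rho$ is a maximiser, only the second case can occur. Thus the maximum equals $-\sum_e\abs{\xi_e}$. But the standard solution has all its correlations in $(-1,1)$ and gives a larger value, a contradiction.
\end{pf}

There are countably many events. Let $N\to\infty$ in Lemma~\ref{lem:flat}, along a subsequence on which all finite-dimensional distributions converge. We obtain random bits $x_A$, one for every event with $\abs{A}\in S$, that have the correlations of that lemma. For a tuple $\mathbf{A}$ of such events, write $x_{\mathbf{A}}$ for the tuple of bits. Two tuples with the same table are related by a permutation of the cells for all large $N$. Hence the distribution of $x_{\mathbf{A}}$ depends only on the table of $\mathbf{A}$. If this table is $\mu\in\Gamma$, the distribution is $\mu$.

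We say that an event \emph{splits} $\mathbf{A}$ if both it and its complement meet the same atom of $\mathbf{A}$.

\begin{lem}
\label{lem:hidden}
There is a random vector $\beta\in[0,1]^S$, defined on the same probability space as the bits, such that
\begin{enumerate}
\item[(a)] the joint distribution of $(\beta,x_{\mathbf{A}})$ depends only on the table of $\mathbf{A}$;
\item[(b)] if $A'$ splits $\mathbf{A}$, then $\mean[x_{A'}\mid\beta,x_{\mathbf{A}}]=\beta_{\abs{A'}}$;
\item[(c)] $\mean[x_A\mid\beta]=\beta_{\abs{A}}$ for every $A$.
\end{enumerate}
\end{lem}
\begin{pf}
For $s\in S\cap\set{0,1}$ put $\beta_s=s$. Let $s\in S^\circ$. Call an infinite sequence of events of length $s$ \emph{spread} if no two members are equal or complementary. Let $M_m$ and $M'_{m'}$ be the averages of the first $m$ and $m'$ bits of two spread sequences, possibly the same one. A member of one sequence is equal or complementary to at most one member of the other. Hence both averages have mean $s$, and their covariance is
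\[
q_ss(1-s)+O(1/\max(m,m')).
\]
It follows that $\mean(M_m-M'_{m'})^2\to0$ as $m,m'\to\infty$. So the averages along all spread sequences have a common limit in $L^2$, which we call $\beta_s$.

A permutation of cells, acting by translations, preserves the table of every tuple of events. It therefore preserves the joint distribution of all the bits. It also maps spread sequences to spread sequences. This proves (a).

For (b), rearrange $A'$ inside an atom that it splits. This gives infinitely many events $A_i'$ such that $(\mathbf{A},A_i')$ has the same table as $(\mathbf{A},A')$, and among them a spread sequence. By (a), for every bounded measurable $f$,
\[
\mean[x_{A'}f(\beta,x_{\mathbf{A}})]=\mean[M_mf(\beta,x_{\mathbf{A}})]\longrightarrow\mean[\beta_{\abs{A'}}f(\beta,x_{\mathbf{A}})].
\]
Statement (c) is trivial for $\abs{A}\in\set{0,1}$, and otherwise it is (b) for the empty tuple.
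\end{pf}

The last lemma is a finite statement, and it is the place where parity appears. The \emph{difference} of two binary vectors is the set of coordinates where they disagree. We identify it with its indicator vector. A difference of a set $R$ is the difference of two distinct members of $R$.

\begin{lem}
\label{lem:affine}
Let $\nu$ be a distribution with support $Z\subseteq R\subseteq\set{0,1}^r$. Classify the coordinates as fixed, fair or biased by their frequencies under $\nu$. Suppose that for every difference $D$ of $R$ there is a pair $(X,X')$ of random vectors, each with distribution $\nu$, such that
\begin{itemize}
\item $X_i'=X_i$ for each $i\notin D$, and
\item $X_i'$ is independent of $X$ for each $i\in D$.
\end{itemize}
Let $W$ be the set of fair coordinates. Then $R_W$ is affine, and $\nu$ is uniform on it. The biased coordinates fall into classes, two coordinates being in the same class exactly when their sum is constant on $R$. Under $\nu$, these classes and $W$ are mutually independent.
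\end{lem}
\begin{pf}
\emph{The support is affine.} Let $D$ be an inclusion-minimal difference of $Z$, and take its pair $(X,X')$. By minimality, $X\oplus X'\in\set{0,D}$. A coordinate $i\in D$ is not fixed, so for any $z\in Z$ we have $X_i'\neq z_i$ with positive probability given $X=z$. Hence $z\oplus D\in Z$.

Any difference of $Z$ contains a minimal one, and adding the latter to one of the two vectors brings them closer. By induction, every difference of $Z$ is a sum of minimal ones. Thus $Z$ is a coset of the span of its minimal differences.

\emph{The distribution is a product.} For a minimal $D$, the step from $X$ to $X'$ preserves $\nu$ and each pair $\set{z,z\oplus D}$. The flows in the two directions must be equal, so
\begin{equation}
\label{eq:balance}
\frac{\nu(z)}{\nu(z\oplus D)}=\frac{P(X_i=z_i)}{P(X_i\neq z_i)}\qquad\text{for all } z\in Z,\ i\in D.
\end{equation}
The left side does not depend on $i$. If one coordinate of $D$ is fair, then all are, and $\nu$ is invariant under adding $D$.

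Otherwise all coordinates of $D$ are biased. For each $i\in D$ the ratio then exceeds $1$ exactly when $z_i$ is the more likely value of $X_i$. So the coordinates of $D$ determine each other on $Z$, and a minimal difference that meets $D$ equals $D$.

The minimal differences of the second kind thus partition the biased coordinates, and those of the first kind lie in $W$. By Eq.~\ref{eq:balance}, apart from the fixed coordinates, $\nu$ is the product of the uniform distribution on $Z_W$ and one biased bit for each part.

\emph{The equations of $Z$ hold on $R$.} Let $J$ be the set of coordinates that are not fixed. The lemma follows once we show that $R_J=Z_J$. The affine space $Z_J$ is defined by those valid equations $\bigoplus_{i\in E}z_i=t$ whose non-empty support $E\subseteq J$ is inclusion-minimal. For such an $E$, the projection $Z_E$ contains all solutions of the equation.

Suppose that $y\in R$ violates the equation. Choose $i\in E$ and a vector $z\in Z$ that differs from $y$ within $E$ only at $i$. Take the pair $(X,X')$ for the difference of $y$ and $z$. Both vectors satisfy the equation, and they agree on $E\setminus\set{i}$. Hence $X_i'=X_i$. This is impossible, since $X_i'$ is independent of $X$ and is not constant.
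\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thr:structure}.}
Let $\beta$ be the vector of Lemma~\ref{lem:hidden}. Take $\mu\in\Gamma$, put $R=\supp\mu$, and choose a tuple $\mathbf{A}$ with table $\mu$. Let $\nu_\beta$ be the conditional distribution of $x_{\mathbf{A}}$ given $\beta$, so that $\mu=\mean\nu_\beta$. Almost surely $\nu_\beta$ is supported in $R$, and by (c) its coordinate $i$ has frequency $\beta_{\abs{A_i}}$. Since this holds for every table, $\beta$ is almost surely admissible.

Let $D$ be the difference of distinct $y,z\in R$. Exchange a short interval in the atom of $y$ with an interval of the same length in the atom of $z$. This turns $\mathbf{A}$ into a tuple $\mathbf{A}'$ with the same table. We have $A_i'=A_i$ for $i\notin D$, while $A_i'$ splits $\mathbf{A}$ for $i\in D$.

By (a) and (b), for almost every $\beta$ the conditional distribution of $(x_{\mathbf{A}},x_{\mathbf{A}'})$ provides the pair that Lemma~\ref{lem:affine} requires for $\nu_\beta$ and $D$. There are finitely many differences, so the lemma applies almost surely. It states that $\nu_\beta=\mu^\beta$. Hence $\mu=\mean\mu^\beta$.
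\end{pf*}

\section{Rigidity Makes Consistency NP-complete}
\label{sec:hard}
Let $\Gamma$ have a rigid frequency $s$. Let $\tau$ be any table, not necessarily in $\Gamma$, in which all coordinates have frequency $s$ and no two are always equal. Call a vector \emph{legal} for $\tau$ if it lies in $\supp\tau$, or if $s=1/2$ and its complement does.

Choose $n$ such that $s$ is rigid at $n$ and $\tau$ is the table of a tuple $\mathbf{A}$ of unions of cells. The \emph{$\tau$-gadget} is a copy of $I_n$ with \emph{terminals} $x_{\mathbf{A}}$. In every solution of the gadget the terminals are legal, and in the standard solution they have the distribution $\tau$.

We \emph{attach} a gadget to a tuple of items by identifying the tuple with the terminals and using new items for the rest. If the tuple has the distribution $\tau$ under some $p$, then $p$ extends to a solution of the gadget: draw the new items from the standard solution conditioned on the terminals.

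\begin{thm}
\label{thr:hard}
If a language $\Gamma$ is not an affine mixture, then \textsc{Consistent}$(\Gamma)$ is \np-complete. Moreover, there is a $\delta>0$, depending only on $\Gamma$, such that it is \np-hard to distinguish consistent instances from those that are not $\delta$-consistent. This holds even for instances that pass the parity test and whose constraints agree on all shared itemsets.
\end{thm}
\begin{pf}
Membership in {\np} follows from~\cite{tatti}: a consistent instance has a solution of polynomial size. By Theorem~\ref{thr:structure} there is a rigid frequency $s$. Fix $m$ such that $sm$ is an integer and $2\leq sm\leq m-2$. We reduce from $m$-colouring.

A \emph{block} has an item for every $sm$-subset $Q$ of the $m$ colours. The \emph{code} of the colour $i$ gives this item the value $\ind{i\in Q}$. For any two colours, some $Q$ contains both and some $Q$ contains exactly one. Hence the $m$ codes and their complements are all distinct. We \emph{decode} both the code of $i$ and its complement as $i$.

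Let $\tau_0$ be the table of the codes of a uniformly random ordered pair of distinct colours. Its coordinates have frequency $s$, and no two are always equal. Given a simple graph without isolated vertices, create a block for each vertex, and attach a $\tau_0$-gadget to the two blocks of each edge. The gadget has constant size, so this takes polynomial time.

Suppose that the graph has a proper $m$-colouring. Permute the colours uniformly at random and write their codes in the blocks. Every edge gets the distribution $\tau_0$, so the instance is consistent. Conversely, every row in the support of a solution decodes to a proper colouring.

For the gap we use the following result~\cite{petrank,guruswami}: for every $m\geq3$ there is an $\eta>0$ such that it is \np-hard to distinguish $m$-colourable graphs from graphs in which every $m$-colouring leaves more than a fraction $\eta$ of the edges monochromatic. By compactness there is a $\delta>0$ such that any distribution meeting the frequencies of the $\tau_0$-gadget within $\delta$ has illegal terminals with probability at most $\eta$. So if our instance is $\delta$-consistent, some row is illegal on at most a fraction $\eta$ of the edges. Decode it, colouring the undecodable blocks arbitrarily. At most a fraction $\eta$ of the edges become monochromatic.

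Two constraints in one gadget agree because the gadget is consistent. Two gadgets share at most one block, to which their standard solutions give the same distribution. So all constraints agree on shared itemsets, and in particular condition (i) of the parity test holds.

For (ii), note that a sum of three rows of the standard solution satisfies the linear equations of the gadget. For distinct colours $i,j,k$, rows whose terminals encode $(i,j)$, $(k,j)$ and $(k,i)$ sum to a row whose terminals encode $(i,i)$. Hence every colouring, proper or not, extends to a row of $L$. It follows that any row of the standard solution of one gadget extends to a row of $L$. Thus $L_C\supseteq\supp\mu$, and so $L_C=H(\mu)$, for every constraint.
\end{pf}

Theorems~\ref{thr:easy} and~\ref{thr:hard} together give the dichotomy. Applying the reduction to a clique on $m+1$ vertices also gives a statement that needs no complexity assumption: the parity test is correct on all $\Gamma$-instances if and only if $\Gamma$ is an affine mixture.

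The test does not depend on $\Gamma$, and an instance uses only finitely many tables. So for an infinite set of tables, either some finite subset is already \np-hard or the parity test decides every instance.

\section{Rigidity Makes Queries NP-hard}
If two items have frequency $s$, their joint frequency lies between $\ell=\max(0,2s-1)$ and $s$. The midpoint estimates it with error at most $(s-\ell)/2$. We show that the rest of the input cannot be used efficiently to improve this guarantee.

\begin{thm}
\label{thr:query}
Suppose that a language $\Gamma$ is not an affine mixture. Then there is an $s\in S^\circ$ for which the following hold on consistent $\Gamma$-instances, with a query $ab$ consisting of two items of frequency $s$.
\begin{enumerate}
\item[(a)] Unless $\ptime=\np$, no polynomial-time algorithm estimates the frequency of $ab$ with error less than $(s-\ell)/2$, even if it need only be correct when all solutions give $ab$ the same frequency. In particular, \textsc{AnyQuery}$(\Gamma)$ has no polynomial-time algorithm unless $\ptime=\np$.
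\item[(b)] It is \np-hard to decide whether the maximal frequency of $ab$ exceeds $\ell$, whether its minimal frequency is below $s$, and whether its frequency in the Maximum Entropy solution exceeds $\ell$.
\end{enumerate}
\end{thm}
\begin{pf}
Let $s$ and $m$ be as in the previous proof. Let $\varphi$ be a 3CNF formula and $v$ one of its variables. Take the standard reduction to 3-colouring~\cite{garey} and add $m-3$ vertices adjacent to all others. The resulting graph has adjacent vertices $T$ and $F$ and a vertex for each variable. In a proper $m$-colouring each variable has the colour of $T$ or of $F$, and the assignments obtained in this way are exactly those that satisfy $\varphi$. Build the instance of Section~\ref{sec:hard} for this graph, and add items $a,b,g_1,\ldots,g_m$.

We first describe the intended distribution. Take a proper colouring and permute the colours uniformly at random. Let $\kappa_v,\kappa_T,\kappa_F$ be the resulting colours of $v,T,F$. Independently draw bits $\sigma,\sigma'$ that each have frequency $s$ and have joint frequency $\ell$. Then draw $Q$ uniformly among the $sm$-sets of colours with
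\[
\ind{\kappa_T\in Q}=\sigma,\qquad\ind{\kappa_F\in Q}=\sigma'.
\]
Set $g_i=\ind{i\in Q}$, $a=g_{\kappa_v}$ and $b=g_{\kappa_T}$.

Let $\tau_1$ be the table of the block of $v$, the items $g_i$, and $a$. Let $\tau_2$ be the table of the blocks of $T$ and $F$, the items $g_i$, and $b$. By construction, $\tau_2$ does not depend on the formula or the colouring. Neither does $\tau_1$. Indeed, the distribution of $(\kappa_v,Q)$ is invariant under permutations of the colours, and $\kappa_v\in Q$ has probability $s$ whether $v$ is true or false. So $\kappa_v$ and $Q$ are independent and uniform. In both tables all coordinates have frequency $s$ and no two are always equal. Attach a $\tau_1$-gadget and a $\tau_2$-gadget, and call the result $I(\varphi,v)$.

If $\varphi$ is satisfiable, the intended distribution extends to a solution. It gives $ab$ the frequency $s$ if $v$ is true in the chosen assignment, and $\ell$ if $v$ is false.

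Now take a row in the support of an arbitrary solution $p$. Its blocks decode to a proper colouring $\kappa$. We have $a=g_{\kappa_v}$ and $b=g_{\kappa_T}$, and $(g_{\kappa_T},g_{\kappa_F})$ is a possible value of $(\sigma,\sigma')$. This is because these conditions hold on the supports of $\tau_1$ and $\tau_2$, and for $s=1/2$ they survive complementation.

Put $w=11$ if $s\leq1/2$, and $w=00$ otherwise. Then $(\sigma,\sigma')$ never equals $w$, and
\begin{equation}
\label{eq:excess}
p(ab=1)=\ell+p((a,b)=w).
\end{equation}
A row in which $v$ is true has $a=b$, and a row in which $v$ is false has $(a,b)\neq w$. So if $v$ is true in all satisfying assignments, every solution gives $ab$ the frequency $s$. If $v$ is false in all of them, every solution gives $\ell$.

For (a), run the supposed algorithm on $I(\varphi,v)$, stopping it at its time bound. If it returns more than $(s+\ell)/2$, add the clause $v$ to $\varphi$, and otherwise add $\neg v$. A satisfiable formula stays satisfiable: if the value of $v$ is forced we have chosen correctly, and if not, either choice will do. Repeat this for every variable and test the resulting assignment. This decides \textsc{3SAT} in polynomial time.

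For (b), take a 3CNF formula $\psi$ and a new variable $v$. Add the literal $\neg v$ to each clause, and split the clauses in the usual way to get a 3CNF formula $\varphi$. Then $\varphi$ is satisfiable, and $v$ can be true exactly when $\psi$ is satisfiable. So the maximal frequency exceeds $\ell$ exactly when $\psi$ is satisfiable. Adding $v$ instead of $\neg v$ handles the minimal frequency.

Finally, $-x\log x$ has infinite slope at $0$, so the support of the Maximum Entropy solution contains the support of every solution. By Eq.~\ref{eq:excess}, its frequency for $ab$ exceeds $\ell$ exactly when the maximal frequency does.
\end{pf}

The maximal frequency can be hard to find even for affine mixtures. Applying the dichotomy to a derived language classifies this problem when all items have the same frequency.

\begin{thm}
\label{thr:max}
If some table of a language $\Gamma$ has two coordinates of equal frequency that are not twins, then \textsc{MaxQuery}$(\Gamma)$ is \np-hard. If no table has such coordinates and $S$ has only one element, then \textsc{MaxQuery}$(\Gamma)$ is solvable in polynomial time.
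\end{thm}
\begin{pf}
For the first claim we may assume, by Theorem~\ref{thr:query}, that $\Gamma$ is an affine mixture. Let $\pi$ be the table of the two coordinates of $\mu\in\Gamma$, and let $s\in S^\circ$ be their frequency. As in Example~\ref{ex:pair}, they are independent given $\beta$. So $t:=\pi(11)=\mean\beta_s^2$ and $\pi(00)=\mean(1-\beta_s)^2$ are positive. Also $\pi(01)=\pi(10)>0$, since the coordinates are not twins. Let $\pi'$ be $\pi$ conditioned on not being $11$. By Example~\ref{ex:pair} and Theorem~\ref{thr:hard}, \textsc{Consistent}$(\set{\pi'})$ is \np-hard.

Take a $\set{\pi'}$-instance with item set $B$. Replace each constraint by a $\mu$-constraint that has the same two items in the two chosen coordinates and new items elsewhere. The result is consistent: draw $\beta_s$, draw the items of $B$ independently with this bias, and extend to the new items one constraint at a time.

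The frequency of $B$ is at most $t$. If a solution attains $t$, conditioning it on $B$ not being all ones gives a solution of the $\set{\pi'}$-instance. Conversely, mix a solution of that instance with the all-ones row, giving the latter weight $t$. This extends to a solution in which $B$ has frequency $t$.

For the second claim let $S=\set{s}$. Any two items in a connected component of a consistent instance are forced to be equal or forced to be opposite. If the query contains two opposite items, the answer is $0$. Otherwise we can couple the components so that all items of a non-empty query coincide, and the answer is $s$.
\end{pf}

\section{Connections to Related Work}
\label{sec:related}
Consistency with unrestricted probabilities is \np-complete for clauses~\cite{georgakopoulos}, for pairs of events~\cite{pitowsky}, and for itemsets~\cite{calders,tatti}. The consistency reduction in~\cite{tatti} uses frequencies that shrink exponentially with the input. Kaski, Mannila and Mohapatra~\cite{kaski} recently proved that both ends of the interval for the probability of a union are \np-hard to compute from consistent data on single events and pairs. Their probabilities also depend on the input size. A different line of work restricts the hypergraph of the constraints and leaves the tables free, starting with Vorob'ev's theorem on acyclic families~\cite{vorobev}. We know of no earlier classification of exact consistency by the set of permitted tables.

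Some individual languages are classical. For the table of two disjoint events of probability $s$, consistency says that a graph has fractional chromatic number at most $1/s$, which is known to be hard for $s<1/2$~\cite{scheinerman}. In this case $I_n$ is a Kneser graph, and rigidity is the uniqueness part of the Erd\H{o}s--Ko--Rado theorem~\cite{ekr}. The reduction in Theorem~\ref{thr:max} is close to the use of fractional colouring in~\cite{kaski}.

Our model is Schaefer's theorem~\cite{schaefer}, which Bulatov~\cite{bulatov} and Zhuk~\cite{zhuk} extended to all finite domains. These theorems do not apply here, since a solution is a distribution and the complexity is not determined by the supports of the tables. Our outcome resembles the classification of counting problems by Creignou and Hermann~\cite{creignou}, in which only affine relations are tractable.

Several tools are borrowed. The instances $I_n$ play the role of the indicator problem of Jeavons, Cohen and Gyssens~\cite{jeavons}. The description of Boolean functions of degree one in Lemma~\ref{lem:drift} is known~\cite{ihringer}, and the analysis of $G$ is the usual one for the extinction probability of a branching process. Lemma~\ref{lem:hidden} follows the mean-square proof of de Finetti's theorem~\cite{definetti}. Permuting the colours so that local views do not reveal the colouring comes from zero-knowledge proofs~\cite{gmw}. The self-reduction in Theorem~\ref{thr:query}(a) is due to Even, Selman and Yacobi~\cite{even}.

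\section{Conclusions}
For every finite set of rational tables on binary items, consistency is either decided by the parity test or \np-complete. Unless $\ptime=\np$, the same condition determines whether consistent answers to queries can be found efficiently. Both results rest on Theorem~\ref{thr:structure}.

Three questions remain open. For affine mixtures, we have not classified \textsc{MaxQuery} beyond Theorem~\ref{thr:max}, nor the minimal and Maximum Entropy frequencies. One may also allow constraints that prescribe only part of a table or an interval of frequencies, as in~\cite{calders}. Finally, we do not know whether the dichotomy extends to attributes with more than two values.

\end{document}
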